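# SUP-NORM CONVERGENCE OF THE EMPIRICAL GENERALIZED MEAN PROCESS FROM THE MINIMUM TO THE MAXIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the distributions on $(0,\infty)$ for which the empirical generalized mean process, indexed by all orders $-\infty\le t\le\infty$, converges weakly in sup-norm. For distributions with compact support in $(0,\infty)$ we also determine, for every sample size and up to absolute constants, the expected largest error in the logarithms of the means. The main tool is a distribution-free Gaussian approximation.

**1. Introduction.** Let $X,X_1,X_2,\ldots$ be independent, identically distributed, positive and nondegenerate random variables (rv), and let $x_-<x_+$ be the endpoints of their support. For real $t\ne0$ put $k(t)=EX^t$ and consider the *generalized means*

$$d(t):=k(t)^{1/t},\qquad d_n(t):=\Big(\frac1n\sum_{i=1}^nX_i^t\Big)^{1/t},$$

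where $d(t)=0$ if $t<0$ and $k(t)=\infty$. At $t=-\infty,0,\infty$ the values of $d_n$ are the minimum, the geometric mean and the maximum of the sample, and those of $d$ are $x_-$, $\exp(E\log X)$ and $x_+$. Both functions are nondecreasing. The *empirical generalized mean process* is

$$D_n(t):=n^{1/2}(d_n(t)-d(t)).$$

The following is contained in Theorem 5.1 of M. Csörgő, S. Csörgő, Horváth and Mason [7].

THEOREM A. *If $-\infty<a<0<b<\infty$ and $k(2a)+k(2b)<\infty$, then $D_n$ converges weakly in $C[a,b]$ to a centred Gaussian process $D$ with*

$$ED(s)D(t)=\frac{d(s)d(t)}{st}\Big(\frac{k(s+t)}{k(s)k(t)}-1\Big),\qquad st\neq0.\tag{1.1}$$

It is observed in [7] that $d_n$ runs from the minimum to the maximum of the sample, but the theorem stops at finite orders. We ask when it remains true with $a=-\infty$ and $b=\infty$.

Since $d_n$ is continuous on $[-\infty,\infty]$, even uniform consistency requires that $d$ be finite and continuous there. We therefore **assume throughout that $x_+<\infty$**, and regard the continuity of $d$ as part of the assertion that $D_n$ converges weakly in $C[-\infty,\infty]$. Consider the conditions

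$$\lim_{y\downarrow0}y^{-2}P\{X>x_+-y\}=\infty,\tag{C.1}$$

$$\int_1^\infty\exp\{-\varepsilon t^2E(X/x_+)^t\}\,\frac{dt}t<\infty\quad\text{for all }\varepsilon>0,\tag{C.2}$$

$$\int_0^1\exp\{-\varepsilon t/d(t)^2\}\,\frac{dt}t<\infty\quad\text{for all }\varepsilon>0.\tag{C.3}$$

Theorems 4.2 and 5.1 give the answer: *$D_n$ converges weakly in $C[-\infty,\infty]$ if and only if* (C.1) *and* (C.2) *hold and either*

- *$x_->0$ and $1/X$ also satisfies* (C.1) *and* (C.2), *or*
- *$x_-=0$ and* (C.3) *holds.*

Thus there must be either no mass near zero or a great deal of it. If $U$ is uniform on $(0,1)$, convergence holds for $X=1+U$, fails for $X=U$, and holds for $X=e^{-c/U}$, $c>0$, exactly when $c>1/2$.

When $x_->0$ we also find the size of the error, whether or not $D_n$ converges. Up to absolute constants, $E\sup_t|\log d_n(t)-\log d(t)|$ is the sum of the expected errors at $t=-\infty,0,\infty$ and one explicit further term (Theorem 3.1 and Corollary 3.1). In Section 6 this is applied to the simultaneous estimation of all monotone additive statistics, and of the entropic value-at-risk at all levels, of a bounded rv.

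Earlier uniform results on these means, or on the empirical moment generating function, concern compact sets of orders ([7], [8], [10]) or slowly growing intervals [14]. Limit laws along a single sequence of orders $t_n\to\infty$ were found by Schlather [18], Ben Arous, Bogachev and Molchanov [4], Bogachev [5] and Janßen [12]. Finite-sample bounds for the plug-in estimator of a given risk measure are in [3]. We know of no earlier limit theorem or sharp bound covering all orders at once.

Conditions (C.2) and (C.3) have the form of the Chibisov–O'Reilly test ([17], [6]), but that test applied to the tail of $X$ is not necessary. Nor can the answer be obtained by linearizing and applying a criterion for linear empirical processes, such as Alexander's [2]: the linear term may converge while $D_n$ does not. Both facts are shown in Example 6.2.

We use the method of weighted approximation introduced in [6]. Let $G_n$ be the empirical distribution function of independent uniform-$(0,1)$ rv $U_1,\ldots,U_n$, and $\alpha_n(s):=n^{1/2}(G_n(s)-s)$. Mason and van Zwet [15] proved

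THEOREM B. *The $U_i$ and Brownian bridges $B_n$ can be constructed on one probability space so that, for $1\le m\le n$ and $x\ge0$,*

$$P\Big\{\sup_{0\le s\le m/n}n^{1/2}|\alpha_n(s)-B_n(s)|>C\log m+x\Big\}\le Ce^{-cx}.$$

Here and below $c$ and $C$ are positive absolute constants that may change from line to line. A *dyadic number* is an integer power of 2. For symmetrization, the inequalities of Lévy and Sudakov, and the integrability of Gaussian suprema we refer to [13].

**2. A distribution-free approximation.** Let $Y=\log(x_+/X)\ge0$ have distribution function $H$. On the space of Theorem B we take $Y_i=H^{-1}(U_i)$ and $X_i=x_+e^{-Y_i}$, and write $Y_{1,n}=\min_{i\le n}Y_i$. For $t>0$ put

$$\varphi(t):=Ee^{-tY}=E(X/x_+)^t,\qquad\varphi_n(t):=\frac1n\sum_{i=1}^ne^{-tY_i},\qquad\sigma(t):=(t^2\varphi(t))^{-1/2},$$

$$L_n(t):=\log d_n(t)-\log d(t)=t^{-1}\log(\varphi_n(t)/\varphi(t)).$$

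With $\nu_t(dy)=te^{-ty}dy$ on $(0,\infty)$ we have

$$\varphi(t)=\int H\,d\nu_t,\qquad\varphi_n(t)=\int G_n(H)\,d\nu_t,\qquad\varphi(t)\ge H(y)e^{-ty}\quad(y\ge0).\tag{2.1}$$

The Gaussian processes

$$Z_n(t):=\frac1{t\varphi(t)}\int B_n(H)\,d\nu_t$$

all have the same law. We write $Z$ for any one of them, so that

$$EZ(s)Z(t)=\frac1{st}\Big(\frac{\varphi(s+t)}{\varphi(s)\varphi(t)}-1\Big)\le\frac1{st\varphi(s)}.\tag{2.2}$$

Theorem B with $m=n$, (2.1) and the mean value theorem give

$$\sup_{a\le t\le b}|D_n(t)-d(t)Z_n(t)|=o_P(1),\qquad0<a<b<\infty.\tag{2.3}$$

The next result holds for all positive orders at once.

THEOREM 2.1. *There are rv $\theta_n$ with $E\theta_n\le C$ such that, for every distribution with $x_+<\infty$ and all $t>0$, writing $N=n\varphi(t)$,*

$$|L_n(t)-n^{-1/2}Z_n(t)1_{\{N\ge1\}}|\le Y_{1,n}+\theta_nt^{-1}\min(1,N^{-3/4}),\tag{2.4}$$

$$n^{-1/2}|Z_n(t)|1_{\{N\ge1\}}\le\theta_n/t.\tag{2.5}$$

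Proof. Put

$$\eta=1+\sup_{0\le s\le1}\frac{n^{1/2}|\alpha_n(s)-B_n(s)|}{(1+ns)^{1/4}}+\sup_{0\le s\le1}\frac{n^{1/2}|B_n(s)|}{(1+ns)^{5/8}}.$$

The suprema of the two numerators over $s\le\min(2^i/n,1)$ have $L^3$-norms at most $C(1+i)$ and $C2^{i/2}$, respectively. Summing over dyadic blocks, we get $E\eta^3\le C$. Also put $\delta_n=\sup_{0<s\le1}G_n(s)/s\ge1$. By Daniels' theorem [9], $P\{\delta_n>x\}\le1/x$, so $E\log\delta_n\le1$.

Let $R=\varphi_n(t)/\varphi(t)$ and $V=tn^{-1/2}Z_n(t)$. Keeping only the largest term of $\varphi_n(t)$, and using (2.1) for the upper bound, we have

$$e^{-tY_{1,n}}/N\le R\le\delta_n.\tag{2.6}$$

If $N<1$, this gives $|\log R|\le tY_{1,n}+\log\delta_n$.

Suppose that $N\ge1$. Since $R-1=N^{-1}\int n^{1/2}\alpha_n(H)\,d\nu_t$ and $V=N^{-1}\int n^{1/2}B_n(H)\,d\nu_t$, Jensen's inequality and (2.1) yield

$$|R-1-V|\le2\eta N^{-3/4},\qquad\max(|V|,|R-1|)\le2\eta N^{-3/8}.\tag{2.7}$$

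Let $N_0=(4\eta)^{8/3}$. If $N\ge N_0$, then $|R-1|\le1/2$, and so

$$|\log R-V|\le(R-1)^2+|R-1-V|\le6\eta^2N^{-3/4}.$$

If $1\le N<N_0$, then $\log R\le R-1\le2\eta$, while (2.6) gives $-\log R\le tY_{1,n}+\log N_0\le tY_{1,n}+4\eta$. Hence

$$|\log R-V|\le tY_{1,n}+6\eta\le tY_{1,n}+96\eta^3N^{-3/4}.$$

Both assertions follow with $\theta_n=96\eta^3+\log\delta_n$. ∎

**3. The expected sup-norm error.** For a countable family $a=(a_i)$ of positive numbers define

$$\gamma(a):=\sup_{x>0}x\big\{\log(1+\#\{i:a_i\ge x\})\big\}^{1/2}.$$

When finite, this equals $\sup_ja_j^*(\log(j+1))^{1/2}$, where $a^*$ is the nonincreasing rearrangement of $a$. It is the familiar order of magnitude of the maximum of independent normal rv with standard deviations $a_i$ (cf. [11]). It is monotone in the $a_i$, subadditive under unions of families, and zero for the empty family. For a set $S$ of dyadic numbers we write $\gamma(S)=\gamma((\sigma(u))_{u\in S})$, and we put

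$$S_n:=\{u\text{ dyadic}:1/n\le\varphi(u)\le1/64\},\qquad\gamma_n:=\gamma(S_n).$$

Since $S_n$ is bounded away from zero and $\sigma(u)\le n^{1/2}/u$ on it, $\gamma_n$ is finite.

THEOREM 3.1. *If $x_+<\infty$ and $E|\log X|<\infty$, then for every $n\ge1$*

$$c\,r_n\le E\sup_{0\le t\le\infty}|L_n(t)|\le C\,r_n,\qquad r_n:=E|L_n(0)|+E|L_n(\infty)|+n^{-1/2}\gamma_n.$$

Replacing $X$ by $1/X$ turns $L_n(t)$ into $-L_n(-t)$. Writing $\gamma_n'$ for the $\gamma_n$ of $1/X$, we obtain

COROLLARY 3.1. *If $0<x_-<x_+<\infty$, then for every $n\ge1$, up to absolute constant factors,*

$$E\sup_{-\infty\le t\le\infty}|L_n(t)|\asymp E|L_n(-\infty)|+E|L_n(0)|+E|L_n(\infty)|+n^{-1/2}(\gamma_n+\gamma_n').$$

As $x_-|L_n|\le|d_n-d|\le x_+|L_n|$, this also gives the order of $E\sup|d_n-d|$. The proof of the theorem requires two lemmas, the first of which collects standard facts.

LEMMA 3.1. (a) *If $0<r<1$, then $\gamma((r^ja_i)_{i,\,j\ge0})\le(1-r^2)^{-1/2}\gamma(a)$.*

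(b) *For a sequence $(a_i)$, we have $\sum_i\exp(-\varepsilon/a_i^2)<\infty$ for all $\varepsilon>0$ if and only if $\gamma((a_i)_{i\ge K})\to0$ as $K\to\infty$.*

(c) *If $P\{|\xi_i|>xa_i\}\le2e^{-2x^2}$ for all $i$ and $x>0$, then $E\sup|\xi_i|\le C\gamma(a)$.*

(d) *Let $(\xi_i)$ be a finite or infinite centred Gaussian sequence. Suppose that, for some $b>0$ and integer $m\ge1$, we have $\|\xi_i\|_2\ge ba_i$ for all $i$ and $\|\xi_i-\xi_j\|_2\ge b\min(a_i,a_j)$ whenever $|i-j|\ge m$. Then $\gamma(a)\le Cb^{-1}m^{1/2}E\sup|\xi_i|$.*

Proof. (a) With $z=\gamma(a)^2/x^2$, the number of terms $r^ja_i\ge x$ is, by convexity, at most

$$\sum_{j\ge0}(e^{r^{2j}z}-1)\le\frac{e^z-1}{1-r^2}\le e^{z/(1-r^2)}-1.$$

(b) If $\sum_{i\ge K}\exp(-\varepsilon/a_i^2)\le1/2$, then at most $\frac12e^{\varepsilon/x^2}$ of these $a_i$ are $\ge x$, so their $\gamma$ is at most $\varepsilon^{1/2}$. Conversely, if their $\gamma$ is at most $(\varepsilon/2)^{1/2}$, then the sum is at most $\sum_j(j+1)^{-2}$.

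(c) Integrate the bound $P\{\sup|\xi_i|>x\gamma(a)\}\le2\sum_{j\ge1}(j+1)^{-2x^2}$ over $x\ge1$.

(d) Among any $M$ indices with $a_i\ge x$, at least $M/m$ are congruent modulo $m$. The corresponding $\xi_i$, together with $0$, are $bx$-separated in $L^2$. Apply Sudakov's inequality and $\log(1+M)\le m\log(1+M/m)$. ∎

LEMMA 3.2. (i) *For any set $S$ of dyadic numbers,*

$$E\sup_{u\in S}\sup_{u/2\le t\le u}|Z(t)|\le C\gamma(S).$$

(ii) *Suppose that $S$ consists of consecutive dyadic numbers, $\varphi\le1/64$ on $S$, and $\sigma$ is bounded on $S$. Let $\sigma^*=\sigma(\max S)$ if $S$ has a largest element, and $\sigma^*=0$ otherwise. Then*

$$\gamma(S)\le C\Big(E\sup_{u\in S}|Z(u)|+\sigma^*\Big).$$

Proof. (i) A Wiener process $W$ crosses the line $a+bv$, where $a,b>0$, with probability $e^{-2ab}$. Write the bridge as $B(v)=(1-v)W(v/(1-v))$ and put $s=\varphi(u)$. Then, outside an event of probability $2e^{-2x^2}$,

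$$|B(v)|\le x(s^{1/2}+vs^{-1/2}),\qquad0\le v\le1.$$

For $u/2\le t\le u$ we have $\varphi(t)\ge s$, and so (2.1) gives $|Z(t)|\le2x/(ts^{1/2})\le4x\sigma(u)$. Now use Lemma 3.1(c).

(ii) Call $u\in S$ *regular* if $\varphi(2u)\ge\varphi(u)/16$, and let $S'$ be the set of regular points. For $u\in S'$, (2.2) gives

$$\big(\tfrac1{16}-\tfrac1{64}\big)\sigma^2(u)\le EZ^2(u)\le\sigma^2(u),\qquad EZ(u)Z(t)\le\tfrac1{64}\sigma^2(u)\quad(t\ge64u).$$

Thus $EZ(u)(Z(u)-Z(t))\ge\sigma^2(u)/32$, and by the Schwarz inequality $\|Z(u)-Z(t)\|_2\ge\sigma(u)/32$ for $t\ge64u$. Lemma 3.1(d) with $m=6$ yields $\gamma(S')\le CE\sup_S|Z|$.

If $u$ is not regular, then $\sigma(2u)>2\sigma(u)$. Starting from any $u\in S$, keep doubling until a regular point or $\max S$ is reached. This must happen, because $\sigma$ is bounded on $S$. If the point reached is $v=2^ju$, then $\sigma(u)\le2^{-j}\sigma(v)$. By Lemma 3.1(a), $\gamma(S)\le2(\gamma(S')+\sigma^*)$. ∎

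Proof of Theorem 3.1. Put $\mu=EY$, $\bar Y_n=n^{-1}\sum Y_i$, and

$$e_n=E|L_n(\infty)|=EY_{1,n},\qquad g_n=E|L_n(0)|=E|\bar Y_n-\mu|.$$

We treat the set $A=\{t>0:\varphi(t)\le1/64\}$ first.

For $t\in A$ we have $H(1/t)\le e\varphi(t)\le1/2$, so $P\{Y_{1,n}>1/t\}\ge e^{-6n\varphi(t)}$. Hence

$$1/t\le e^{6n\varphi(t)}e_n,\qquad t\in A.\tag{3.1}$$

Given $t\in A$, let $u$ be the dyadic number with $u/2<t\le u$. There are two possibilities:

- $u\in S_n$, and then $\sigma(t)\le2\sigma(u)\le C\gamma_n$;
- $n\varphi(u)<1$, and then $1/t\le2e^6e_n$ by (3.1).

Let $M\ge1$ and $N=n\varphi(t)$. Use (3.1) when $N\le M$, and the two possibilities together with $t^{-1}N^{-3/4}=n^{-1/2}\sigma(t)N^{-1/4}$ when $N>M$. This gives

$$\sup_{t\in A}t^{-1}\min(1,N^{-3/4})\le2e^{6M}e_n+CM^{-1/4}n^{-1/2}\gamma_n.\tag{3.2}$$

The Gaussian term in (2.4) is bounded by Lemma 3.2(i) in the first case and by (2.5) in the second. Taking $M=1$, we conclude that

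$$E\sup_A|L_n|\le C(e_n+n^{-1/2}\gamma_n).\tag{3.3}$$

For the lower bound apply Lemma 3.2(ii) to $S_n$. If $u^*=\max S_n$ exists, then $n\varphi(2u^*)<1$, so $n^{-1/2}\sigma^*\le1/u^*\le2e^6e_n$. Hence (2.4) and (3.2) give

$$E\sup_A|L_n|\ge(c-CM^{-1/4})n^{-1/2}\gamma_n-Ce^{6M}e_n.$$

Choose for $M$ a large absolute constant. Since the expected supremum over $[0,\infty]$ is also at least $\max(e_n,g_n)$, the lower bound of the theorem follows.

It remains to bound $L_n$ outside $A$. Let $f_t(y)=1-e^{-ty}$ and $T_n=\sup_{t>0}|\varphi_n(t)-\varphi(t)|/t$. By concavity,

$$t^{-1}(f_t(y)-f_t(\mu))=(y-\mu)w_t(y),$$

where $w_t$ is nonincreasing with values in $[0,1]$. Introduce independent random signs $\epsilon_i$. Symmetrization, then Abel summation along the ordered sample with Lévy's inequality, and finally desymmetrization give

$$nET_n\le2E\sup_t\Big|\sum_i\epsilon_i(Y_i-\mu)w_t(Y_i)\Big|\le4E\Big|\sum_i\epsilon_i(Y_i-\mu)\Big|\le8ng_n.$$

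Let $t\notin A$. If $\varphi_n(t)\ge1/128$, then $|L_n(t)|\le128T_n$. Otherwise the event $\Omega=\{\sup_s|G_n(s)-s|>1/128\}$ occurs, and by Jensen's inequality

$$|L_n(t)|\le-t^{-1}\log\varphi_n(t)\le\bar Y_n\le Y_{1,n}+\sum_i|Y_i-\mu|.$$

The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the other $n-1$ observations, gives $P(\Omega\mid U_i)\le Ce^{-cn}$. Also $E|Y-\mu|\le ng_n$, by conditioning on $Y_1$. Therefore

$$E\sup_{t\notin A}|L_n(t)|\le1024g_n+e_n+Cn^2e^{-cn}g_n\le C(g_n+e_n).$$

Together with (3.3) this proves the theorem. ∎

**4. Weak convergence at infinite orders.** We begin with one end of the line.

THEOREM 4.1. *Let $x_+<\infty$. Then $D_n$ converges weakly in $C[1,\infty]$ if and only if* (C.1) *and* (C.2) *hold. The limit is $d(t)Z(t)$, with value $0$ at $t=\infty$.*

Proof. Condition (C.1) says that $H(y)/y^2\to\infty$ as $y\downarrow0$. Since $P\{Y_{1,n}>y\}=(1-H(y))^n$, it is equivalent to $n^{1/2}Y_{1,n}=o_P(1)$, that is, to $D_n(\infty)=o_P(1)$. By (2.1) it implies that $\sigma(t)\to0$ as $t\to\infty$.

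For $u\le t\le2u$ we have $\sigma(u)/2\le\sigma(t)\le2\sigma(2u)$. So by Lemma 3.1(b), condition (C.2) is equivalent to

$$\gamma(\{u\text{ dyadic}:u\ge T\})\to0\qquad\text{as }T\to\infty.\tag{4.1}$$

Assume both conditions. As $n^{1/2}/t=\sigma(t)N^{1/2}$, inequality (2.4) reads

$$|n^{1/2}L_n(t)-Z_n(t)1_{\{N\ge1\}}|\le n^{1/2}Y_{1,n}+\theta_n\sigma(t)\min(N^{1/2},N^{-1/4}).\tag{4.2}$$

Lemma 3.2(i) and (4.1) give $E\sup_{t\ge T}|Z(t)|\to0$. Since $|D_n|\le x_+n^{1/2}|L_n|$, it follows that

$$\lim_{T\to\infty}\limsup_{n\to\infty}P\Big\{\sup_{t\ge T}|D_n(t)|>\varepsilon\Big\}=0,\qquad\varepsilon>0.$$

With (2.3) this proves the convergence.

Conversely, let $D_n$ converge weakly to $D$. By (2.3), $D$ has the law of $d(\cdot)Z(\cdot)$ on $[1,\infty)$. Hence $D(\infty)$, an almost sure limit of centred normal rv, is centred normal or zero. But $D_n(\infty)\le0$, so $D(\infty)=0$. This proves (C.1).

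It also shows that $Z(t)\to0$ almost surely. Finite Gaussian suprema are integrable, so $E\sup_{t\ge T}|Z(t)|\to0$. If $H(0)>0$, then (C.2) is obvious. Otherwise $\varphi(t)\to0$, and $\sigma$ is bounded on $[1,\infty)$ by (C.1). Lemma 3.2(ii) then gives (4.1). ∎

THEOREM 4.2. *Let $0<x_-<x_+<\infty$. Then $D_n$ converges weakly in $C[-\infty,\infty]$ if and only if both $X$ and $1/X$ satisfy* (C.1) *and* (C.2). *The limit is the centred Gaussian process with covariance* (1.1), *and it vanishes at $\pm\infty$.*

Proof. If $D_n'$ is the process of $1/X$, then $D_n(-t)=-d_n(-t)d(-t)D_n'(t)$. By monotonicity $d_n\to d$ uniformly, almost surely, and $d$ is bounded away from $0$ and $\infty$. So $D_n$ converges on $[-\infty,-1]$ if and only if $D_n'$ converges on $[1,\infty]$. Theorem 4.1 now gives necessity. Together with Theorem A it gives tightness under the stated conditions, and Theorem A identifies the limit. ∎

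Remark 4.1. The two conditions have separate roles. Under (C.1) alone, the supremum over $t\ge1$ of the right side of (4.2) is $o_P(1)$. So a Gaussian approximation holds for all these orders as soon as the error of the sample maximum is $o_P(n^{-1/2})$.

Under (C.2) alone, the linear term $\Gamma_n(t)=n^{1/2}(\varphi_n(t)-\varphi(t))/(t\varphi(t))$ converges weakly to $Z$ in $C[1,\infty]$. Indeed, (2.6) and (2.7) give $|\Gamma_n(t)|\le|Z_n(t)|+(2\eta+\delta_n)\sigma(t)$, and (4.1) makes this uniformly small in probability for large $t$.

**5. Supports that reach zero.** Here the critical order turns out to be $0$ rather than $-\infty$.

THEOREM 5.1. *Let $x_-=0$ and $x_+<\infty$. Then $D_n$ converges weakly in $C[-\infty,\infty]$ if and only if* (C.1), (C.2) *and* (C.3) *hold. The limit is $d(t)Z(t)$ for $0<t<\infty$, and zero elsewhere.*

Proof. By Theorem 4.1 and (2.3), it suffices to show that (C.3) is necessary and sufficient for convergence in $C[-\infty,1]$. We may take $x_+=1$.

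*Step 1: reduction to $EY=\infty$.* Suppose that $EY<\infty$. Then $d(0)>0$, so (C.3) fails. We show that convergence fails too, distinguishing three cases.

If $k(t)=\infty$ for all $t<0$, then $d$ jumps at $0$. If $k(t)<\infty$ for all $t<0$, then $nP\{X\le xn^{-1/2}\}\to0$ for every $x$, so $D_n(-\infty)\to\infty$ in probability.

In the remaining case there is a $t<0$ with $k(t)<\infty=k(2t)$. Stochastic boundedness of $D_n(t)$ would then imply that of $n^{-1/2}\sum(X_i^t-k(t))$. This is impossible for summands of infinite variance.

From now on $EY=\infty$. Thus $d$ is continuous and vanishes on $[-\infty,0]$.

*Step 2: preliminaries.* For $t>0$ put

$$\Lambda(t)=-\log d(t),\qquad\kappa(t)=\Lambda(t)-\Lambda(2t)>0,\qquad q(t)=t^{-1/2}d(t),\qquad w(t)=Ef_t^2(Y),$$

where $f_t(y)=1-e^{-ty}$ as before. Then

$$q(t)/q(2t)=2^{1/2}e^{-\kappa(t)}.\tag{5.1}$$

By the monotonicity of $d$, condition (C.3) is equivalent to

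$$\sum_{u\le1\text{ dyadic}}\exp(-\varepsilon/q^2(u))<\infty\qquad\text{for all }\varepsilon>0.\tag{5.2}$$

We have $\varphi(2t)/\varphi^2(t)=e^{2t\kappa(t)}$, so $t\kappa(t)\to0$ and $\operatorname{Var}f_t(Y)\sim2t\kappa(t)$ as $t\downarrow0$. For every $y>0$,

$$Ef_t(Y)\le ty+(w(t)P\{Y>y\})^{1/2},$$

while $w(t)/t^2\to EY^2=\infty$. Hence $(Ef_t(Y))^2=o(w(t))$, and so $w(t)\sim2t\kappa(t)$. Moreover, $w(t)\le w(2t)\le4w(t)$.

Put $D(t)=d(t)Z(t)$. By the above and (2.2), there is a $t_0>0$ such that, for $t\le t_0$,

$$\tfrac13\le\frac{\kappa(2t)}{\kappa(t)}\le3,\qquad w(2t)\le12t\kappa(t),\qquad\varphi(2t)\ge\tfrac34,\qquad2\le\frac{ED^2(t)}{\kappa(t)q^2(t)}\le4.\tag{5.3}$$

*Step 3: sufficiency.* For dyadic $u\le t_0$ let $M_u=\sup_{u\le t\le2u}|\varphi_n(t)-\varphi(t)|$. We can write

$$f_t(y)=f_u(y)+\int_u^tsye^{-sy}\,\frac{ds}s,$$

and for $s\le2u$ both $f_u(y)$ and $sye^{-sy}$ lie between $0$ and $f_{2u}(y)\le1$. The moment form of Bernstein's inequality and Minkowski's inequality therefore give

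$$\|M_u\|_p\le C\{(pw(2u)/n)^{1/2}+p/n\},\qquad p\ge1.$$

Let $1\le p\le nu$ and $r=(p/(nu))^{1/2}\le1$. By Markov's inequality and (5.3), outside an event of probability $e^{-p}$,

$$M_u\le Cur(1+\kappa(u)^{1/2}).$$

For small $u$ this bound is less than $1/4$. Then, for $u\le t\le2u$, we have $\varphi_n(t)\ge1/2$ and $|L_n(t)|\le Cr(1+\kappa(u)^{1/2})$. For the same $t$,

$$|d_n(t)-d(t)|\le d(t)|L_n(t)|e^{|L_n(t)|},\qquad d(t)\le d(2u)\le d(4u)e^{-\kappa(u)/3}.$$

The function $(1+\kappa^{1/2})\exp\{C(1+\kappa^{1/2})-\kappa/3\}$ is bounded in $\kappa\ge0$. We conclude that, for all small $u$,

$$P\Big\{\sup_{u\le t\le2u}|D_n(t)|>Cp^{1/2}q(4u)\Big\}\le e^{-p},\qquad1\le p\le nu.\tag{5.4}$$

Assume (5.2), so that $q(u)\to0$. Fix $\varepsilon>0$ and $\lambda\ge1$, and let $u_n$ be the least dyadic number $\ge\lambda/n$. For small dyadic $\delta$, apply (5.4) to each dyadic $u\in[u_n,\delta]$ with $p=\min(nu,\varepsilon/q^2(4u))$. This gives

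$$P\Big\{\sup_{u_n\le t\le\delta}|D_n(t)|>C\varepsilon^{1/2}\Big\}\le\sum_{i\ge0}e^{-\lambda2^i}+\sum_{u\le\delta}\exp(-\varepsilon/q^2(4u)).$$

For $-\infty\le t\le u_n$, the monotonicity of $d_n$ and $d$ gives

$$|D_n(t)|\le|D_n(u_n)|+n^{1/2}d(u_n)\le|D_n(u_n)|+(2\lambda)^{1/2}q(u_n).$$

Let $n\to\infty$, then $\lambda\to\infty$ and $\delta\to0$. We find that $\sup_{t\le\delta}|D_n(t)|$ is asymptotically negligible, which together with (2.3) proves the convergence.

*Step 4: necessity.* Suppose that $D_n$ converges. The value of the limit at $0$ is centred normal or zero, and it is nonnegative because $D_n(0)\ge0$. So it is zero, and as in Theorem 4.1,

$$E\sup_{0<t\le\delta}|D(t)|\to0\qquad\text{as }\delta\downarrow0.\tag{5.5}$$

Call a dyadic $u\le t_0$ *low* if $\kappa(u)<1/10$, *high* if $\kappa(u)>1$, and *medium* otherwise. We first prove (5.2) with the sum restricted to medium points.

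Let $s<t$ be medium, with at least 100 medium points in $[s,t)$. Then $\Delta:=\Lambda(s)-\Lambda(t)\ge10$. The function $h(t)=t\Lambda(t)=-\log\varphi(t)$ is increasing and concave, so

$$h(s+t)-h(t)\ge\frac st(h(2t)-h(t))=s(\Lambda(t)-2\kappa(t)).$$

Hence $J:=h(s)+h(t)-h(s+t)$ satisfies $J\le s(\Delta+2)$, and also $0\le J\le h(s)\le1$. By (2.2),

$$ED(s)D(t)=\frac{d(s)d(t)}{st}(e^J-1)\le2q^2(t)(\Delta+2)e^{-\Delta}\le q^2(t)/10.$$

On the other hand, $q^2(t)/5\le ED^2(t)\le4q^2(t)$ by (5.3). The Schwarz inequality gives $\|D(t)-D(s)\|_2\ge q(t)/20$. Now Lemma 3.1(d) with $m=100$, (5.5) and Lemma 3.1(b) yield

$$\sum_{v\text{ medium}}\exp(-\varepsilon/q^2(v))<\infty\qquad\text{for all }\varepsilon>0.\tag{5.6}$$

In particular, $q$ is bounded on the medium points.

We turn to the other points. By (5.1), the ratio $q(u)/q(2u)$ exceeds $5/4$ at low points, exceeds $1/2$ at medium points, and is less than $2/3$ at high points. By (5.3), a low point and a high point are never adjacent.

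It is impossible that all small $u$ are low. Otherwise $q(u)$ would grow geometrically as $u\downarrow0$. Then $\kappa(u)\le ED^2(u)/(2q^2(u))$ would be summable by (5.5), contradicting $\Lambda(0+)=EY=\infty$.

Consequently, repeated halving of a low $u$ leads to a first medium point $v=2^{-i}u$, and

$$q(u)\le3(4/5)^iq(v).\tag{5.7}$$

Repeated doubling of a high $u$ leads to a first medium point $v=2^iu$, for which (5.7) again holds, unless all dyadic points of $[u,t_0]$ are high. Along such an initial run of high points $q$ decreases geometrically, so the run contributes a finite amount to (5.2).

Each pair $(v,i)$ arises from at most two points $u$. As $q(v)$ is bounded, summing over $i$ shows that the points attached to $v$ contribute at most a constant, independent of $v$, times $\exp(-\varepsilon/(9q^2(v)))$. Thus (5.6) implies (5.2), and the proof is complete. ∎

**6. Examples and applications.** In the examples, the constants implied by $\asymp$ may depend on the distribution.

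Example 6.1. Let $x_->0$, and suppose that $P\{X>x_+-y\}\asymp y^{\beta_+}$ and $P\{X<x_-+y\}\asymp y^{\beta_-}$ as $y\downarrow0$, with $\beta_\pm>0$. By (2.1), $\sigma(t)\asymp t^{\beta_+/2-1}$ as $t\to\infty$. Also $EY_{1,n}\asymp n^{-1/\beta_+}$ and $\#S_n\asymp\log n$, and similarly for $1/X$. With $\beta=\max(\beta_+,\beta_-)$, Corollary 3.1 gives

$$E\sup_t|d_n(t)-d(t)|\asymp\begin{cases}n^{-1/2},&\beta<2,\\(n^{-1}\log\log n)^{1/2},&\beta=2,\\n^{-1/\beta},&\beta>2,\end{cases}$$

and $D_n$ converges exactly when $\beta<2$. In the critical case $\beta=2$ every single mean, including the two extremes, has error $O_P(n^{-1/2})$, but the supremum is of larger order.

More finely, let $H(y)\asymp y^2(\log\log(1/y))^b$ with $b>0$. Then $\varphi(t)\asymp H(1/t)$. So (C.1) holds, while (C.2) holds only if $b>1$.

Example 6.2. By (2.1) and the monotonicity of $H$, the Chibisov–O'Reilly type condition

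$$\int_0^1\exp\{-\varepsilon H(y)/y^2\}\,\frac{dy}y<\infty\qquad\text{for all }\varepsilon>0\tag{6.1}$$

implies both (C.1) and (C.2). To see that it is not necessary, let $y_j=\exp(-2^j)$, $j\ge1$. Put $H(y)=1$ for $y\ge y_1$ and $H(y)=a_jy_j^2$ for $y_{j+1}\le y<y_j$, where either $a_j=1$ or $a_j=1+\log j$.

For $t=\tau/y_j\in[1/y_j,1/y_{j+1}]$, use (2.1) with $y=y_j$ and with $y=y_{j+1}$. This gives

$$t^2\varphi(t)\ge\tau^2\max(e^{2^j-\tau},e^{-1})\ge c(\tau^2+4^j).$$

So (C.2) holds for both choices of $a_j$. The lower endpoint of $X$ is a positive atom, so $1/X$ satisfies (C.1) and (C.2).

If $a_j=1+\log j$, then (C.1) holds and $D_n$ converges on $[-\infty,\infty]$. Yet the integral (6.1) is at least $\log2\sum_je^{-4\varepsilon a_j}$, which is infinite for $\varepsilon\le1/4$.

If $a_j=1$, then (C.1) fails. Thus $D_n$ does not converge in $C[1,\infty]$, although its linear term does by Remark 4.1.

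Example 6.3. Let $X=e^{-c/U}$, where now $c>0$ is a parameter. Then $1-H(y)=c/(c+y)$, so (C.1) and (C.2) hold. As $t\downarrow0$ we have $1-\varphi(t)=t(c\log(1/t)+O(1))$, whence $d(t)\asymp t^c$. By Theorem 5.1, $D_n$ converges if and only if $c>1/2$.

Finally, let $\xi$ be a bounded nondegenerate rv with law $P$ and empirical laws $P_n$, and put $X=e^\xi$. A *monotone additive statistic* is a functional $\Phi$ of compactly supported laws that is monotone for the stochastic order, additive under convolution, and equal to $x$ at the point mass at $x$. Mu, Pomatto, Strack and Tamuz ([16], Theorem 1) proved that these are exactly the averages of $\log d(t)$ with respect to probability measures on $[-\infty,\infty]$. The *entropic value-at-risk* [1] is

$$V_r(P):=\inf_{t>0}\{\log d(t)+r/t\},\qquad r\ge0.$$

It is the largest mean of a law whose relative entropy with respect to $P$ is at most $r$.

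COROLLARY 6.1. *For bounded nondegenerate $\xi$,*

$$\sup_\Phi|\Phi(P_n)-\Phi(P)|=\sup_{-\infty\le t\le\infty}|L_n(t)|,\qquad\sup_{r\ge0}|V_r(P_n)-V_r(P)|=\sup_{0\le t\le\infty}|L_n(t)|.$$

*The expectations of these two errors are therefore given, for all $n$ and up to absolute constants, by Corollary 3.1 and Theorem 3.1, respectively.*

Proof. The first identity follows from the quoted representation. For the second we use Legendre duality. The function $\lambda\mapsto\log d(1/\lambda)=\lambda\log Ee^{\xi/\lambda}$ is convex and nonincreasing on $(0,\infty)$, so it is the supremum of its tangent lines:

$$\log d(t)=\sup_{r\ge0}\{V_r(P)-r/t\},\qquad t>0.$$

The same holds for $P_n$. Neither this formula nor the definition of $V_r$ can increase a sup-norm distance, so the two distances are equal. ∎
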